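\documentclass[10pt,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\As}{A_{\Sigma}}
\newcommand{\rso}{r^{SO}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\huge Self-Tuning Incentives in Processor-Sharing Networks: A Square-Root Law for Fixed-Budget Rebates and Lower Bounds for Time-of-Day Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider that pays its users to relieve congestion can announce either the reward per unit (time-of-day pricing) or the total reward (a fixed-budget rebate). The right announcement depends on demand, so it has to be found by successive revisions. In this paper, we show that the choice of mechanism can change the number of revisions by two exponentials. In our model, non-atomic users with unknown convex costs share $m$ slots (links or time periods) with known processor-sharing delay costs, and demand reductions are measured from allowances that add up to capacity. We give a local, parameter-free rule for revising the budgets. After $k$ revisions, the equilibrium social cost is at most $\delta^{-1/2^k}$ times the optimum, where $1-\delta$ is the largest load at the optimum. The bound depends neither on $m$ nor on the population. Thus $O(\log\log\frac1\delta+\log\frac1\epsilon)$ revisions give a ratio $1+\epsilon$, and we prove that this order is optimal. In contrast, to get a ratio below $2$, every time-of-day pricing policy needs $\Omega(\min\{m,\frac1\delta\})$ revisions in the worst case, and $\Omega(\log\frac1\delta)$ even with a single slot. With explicit error terms, the guarantee for rebates extends to users who learn, to small strategic users, and to bounded heterogeneity and drift in preferences.
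\end{abstract}

\section{Introduction}
\label{sec.introduction}

Near saturation, a small change in the load of a network link causes a large change in its delay. A provider can therefore gain much by rewarding users who move a little traffic to another hour or another link. For the same reason, a reward that is slightly too low may achieve almost nothing. The right level depends on how reluctant users are to move, which the provider does not observe. It has to announce a tariff, measure the loads and try again. Since tariffs can be changed only occasionally, the number of attempts matters.

Loiseau, Schwartz, Musacchio, Amin and Sastry \cite{Loiseau14} compared two kinds of announcement. With \emph{time-of-day pricing}, the provider fixes the reward per unit of demand reduction. With a \emph{fixed-budget rebate}, it fixes the total reward, which is shared in proportion to the reductions. They showed that both mechanisms can be socially optimal when demand is known. For one peak period and a small error in the estimate of demand, they gave a condition under which the rebate loses less welfare. They attributed this advantage to a form of self-tuning, and expected it to persist with several periods.

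In this article, we consider a provider that has no estimate of demand at all, and ask how many revisions each mechanism needs. Our model has $m$ \emph{slots}, each being a link during a time period. Users are non-atomic, and have arbitrary convex costs that may couple all the slots. Two assumptions are taken from the main example of \cite{Loiseau14}: each slot has a known processor-sharing delay cost, and the users' allowances add up to its capacity. Let $1-\delta$ bound the loads at the social optimum. We obtain the following results.
\begin{itemize}
\item[(i)] Starting from no rebate, a local rule for the budgets brings the social cost within a factor $\delta^{-1/2^k}$ of the optimum after $k$ revisions. Each revision takes the square root of the guarantee, whatever the network and the population (Theorem~\ref{thm.sqrt}).
\item[(ii)] The resulting $O(\log\log\frac1\delta+\log\frac1\epsilon)$ revisions for a ratio $1+\epsilon$ are necessary, up to a constant factor, already for one slot (Theorem~\ref{thm.optimal}).
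\item[(iii)] To get a ratio below $2$, every time-of-day pricing policy, even a randomized one, needs $\Omega(\min\{m,\frac1\delta\}+\log\frac1\delta)$ revisions in the worst case (Theorem~\ref{thm.prices} and Corollary~\ref{cor.gap}).
\item[(iv)] Errors do not accumulate in (i). We bound the effect of users who learn instead of playing an equilibrium and, for nonnegative reductions, of small strategic users and of bounded heterogeneity and drift (Propositions~\ref{prop.learning}--\ref{prop.drift}). For steeper power-law delays and optimal loads of at least $1/2$, $O(\log\frac1{\epsilon\delta})$ revisions suffice for every $m$ (Proposition~\ref{prop.general}).
\end{itemize}

When $m\ge1/\delta$, the gap between the two mechanisms is thus doubly exponential. The reason is that a price fixes the users' marginal cost and leaves the quantity free. Flexible users then concentrate on the few slots that happen to pay best, and the provider learns little about the others. A budget fixes the product of the unit reward and the quantity, so that a neglected slot automatically pays more.

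The paper proceeds as follows. Sec.~\ref{sec.related} reviews earlier work and Sec.~\ref{sec.model} sets up the model. Sec.~\ref{sec.analysis} states the results, and Sec.~\ref{sec.conclusion} discusses their limits. All proofs are in the Appendices.

\section{Related work}
\label{sec.related}

The fixed-budget rebate of \cite{Loiseau14} derives from the lotteries that Morgan \cite{Morgan00} proposed for funding public goods. Comparing it with a fixed price under uncertainty is in the spirit of Weitzman \cite{Weitzman74}. These papers study a single announcement. In \cite{Ha12}, Ha et al. revise time-dependent prices for mobile data by fitting a model of demand. In this paper, we fit no model, and we bound the number of announcements over all populations.

Tolls that are found by trial and error have been studied for road networks. Yang, Meng and Lee \cite{Yang04} prove the convergence of an averaging scheme when demand is unknown. Maheshwari, Kulkarni, Wu and Sastry \cite{Maheshwari24} adapt incentives while users learn, and obtain local convergence in routing games. Quantitative bounds are given by Roth, Slivkins, Ullman and Wu \cite{Roth17} for buyers with unknown strongly concave valuations, and by Cui, Fazel and Du \cite{Cui24} for unknown smooth latencies. Both bounds are polynomial in the number of resources and in $1/\epsilon$.

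The closest work is that of Bhaskar, Ligett, Schulman and Swamy \cite{Bhaskar14}, who count the equilibrium observations needed to enforce a target flow when latencies are unknown. They give a polynomial upper bound, and a linear lower bound in which each observation uncovers one new link. We borrow the idea of uncovering links gradually for Theorem~\ref{thm.prices}(i). Our version concerns approximate welfare and randomized policies, and it has to control the spreading of traffic that queueing delays cause by themselves. Our main result shows that, in our model, announcing budgets removes the dependence on the number of resources.

The equilibrium under a rebate solves a weighted proportional fairness problem. If each slot is viewed as a user in the decomposition of Kelly \cite{Kelly97}, our revision rules are that user's best response to the last price. The form of the rules is therefore classical, and our contribution is the guarantee. Convergence for this decomposition has been established in continuous time \cite{Kelly98}, and in discrete time with vanishing step sizes \cite{Akhil16}. Doubly logarithmic convergence of a reweighting scheme occurs in the computation of Lewis weights by Cohen and Peng \cite{Cohen15}. It rests there on a coordinatewise contraction, which our model lacks. For Proposition~\ref{prop.general}, we measure progress by relative entropy, as Birnbaum, Devanur and Xiao \cite{Birnbaum11} do for Fisher markets.

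Without incentives, Roughgarden \cite{Roughgarden03} showed that the price of anarchy with M/M/1 delays is unbounded as links approach saturation. Our extension to users who learn follows the principle of his smoothness arguments \cite{Roughgarden15}. Finally, Sandholm \cite{Sandholm02} showed that a price equal to the externality at the realized load achieves the optimum without any knowledge of demand. Such a scheme needs no revision, but it fixes neither the unit reward nor the total reward in advance. As in \cite{Loiseau14}, we study mechanisms that commit to one of the two.

\section{Model}
\label{sec.model}

Let us consider $m$ slots. Slot $t$ can carry an amount $D_t>0$ of traffic. Users form a continuum, and their types $\theta\in\Theta$ are distributed according to a finite measure $\mu$. Inequalities between vectors are coordinatewise.

\subsection{User utility}

A user of type $\theta$ has an \emph{allowance} $d_\theta\in\R_+^m$, and
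\begin{equation}
\label{eq.allowance}
\int_\Theta d_\theta\,\ud\mu(\theta)=D.
\end{equation}
He chooses a \emph{reduction} $x_\theta$ in a set $X_\theta\subset\R^m$, and his usage is $d_\theta-x_\theta\ge0$. His cost of shifting is $c_\theta(x_\theta)\ge0$. A \emph{profile} $x$ is a measurable choice of $x_\theta\in X_\theta$ for all types. We write
\[
C(x)=\int_\Theta c_\theta(x_\theta)\,\ud\mu(\theta),\qquad G=\int_\Theta x_\theta\,\ud\mu(\theta),
\]
and denote by $Y$ and $Z$ the aggregates of profiles $y$ and $z$. By \eqref{eq.allowance}, $G_t$ is the spare capacity of slot $t$, whose load is $\rho_t=1-G_t/D_t$. We assume:
\begin{trivlist}
\item[\bf (A1)] $X_\theta$ is nonempty, compact and convex, and $c_\theta$ is continuous and convex. Both are bounded uniformly in $\theta$, and the epigraph of $c_\theta$ is measurable in $\theta$.
\item[\bf (A2)] Some profile has $G>0$.
\end{trivlist}

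Under processor sharing, and in the M/M/1 queue, the mean delay is proportional to $1/(1-\rho_t)$. The disutility per unit of traffic is thus
\begin{equation}
\label{eq.delay}
L_t(G_t)=A_t/G_t
\end{equation}
for a constant $A_t>0$. We set $\As=\sum_tA_t$. Up to a constant, the utility of a user is
\[
-c_\theta(x_\theta)-\sum_t(d_{\theta t}-x_{\theta t})L_t(G_t).
\]
The aggregate welfare is then a constant minus the \emph{social cost} $S(x)=C(x)+\Phi(G)$, where $\Phi(G)=\sum_t\Phi_t(G_t)$ and
\begin{equation}
\label{eq.Phi}
\Phi_t(G_t)=(D_t-G_t)L_t(G_t)=\frac{A_tD_t}{G_t}-A_t.
\end{equation}
We set $S(x)=\infty$ unless $G>0$. A nonnegative constant added to \eqref{eq.delay} can be absorbed in $c_\theta$, so propagation delays and M/D/1 queues are covered too.

\begin{example}[Access point]
\label{ex.access}
Example~1 of \cite{Loiseau14} is the case of one slot with $X_\theta=[0,d_\theta]$ and $D=7200$~Gbits. The optimal spare capacity reported there is $565$~Gbits.
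\end{example}

\begin{example}[Network]
Let the slots be all pairs of a link and an hour. Let $d_\theta-X_\theta$ be the set of usage vectors that type $\theta$ can obtain by routing, delaying or dropping his traffic. This includes multicommodity selfish routing with M/M/1 delays.
\end{example}

\subsection{Incentive mechanisms}

The fixed-budget rebate with budgets $R\in\R_+^m$ pays $\sum_tR_tx_{\theta t}/G_t$ to a user of type $\theta$. Time-of-day pricing with unit rewards $r\in\R^m$ pays him $\sum_tr_tx_{\theta t}$. Payments are transfers and do not enter $S$.

If reductions are nonnegative, as in Example~\ref{ex.access}, the rebate can be run as one lottery per slot. Unless stated otherwise, we also allow negative reductions. A user who exceeds his allowance then pays at the same unit rate, and the provider's net payout is still $R_t$.

A unit of reduction earns the reward and also saves a unit of delay. The total \emph{unit incentive} is therefore
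\begin{equation}
\label{eq.p}
p_t=\frac{w_t}{G_t}+r_t,\qquad w_t=A_t+R_t,
\end{equation}
with $r=0$ for the rebate and $R=0$ for time-of-day pricing.

\subsection{Tuning policies}

In each round $k=0,1,2,\dots$, the provider announces the parameters of its mechanism. Users reach a Nash equilibrium $x^k$, and the provider observes $G^k$. A \emph{policy} selects each announcement from the past observations, possibly at random. It may depend on $A$ and $D$, but not on the \emph{population} $(\mu,X_\theta,c_\theta)$.

We call a population \emph{$\delta$-slack} if all the loads at the social optimum are at most $1-\delta$. Our rules do not use $\delta$. Our lower bounds hold even for policies that do.

\section{Analysis}
\label{sec.analysis}

We first describe the equilibrium of a single round. We then give the rule for revising the budgets, show that its number of rounds has the optimal order, and compare it with time-of-day pricing. Last, we relax the assumptions of the model.

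\subsection{Nash equilibrium and social optimum}

A Nash equilibrium is a profile $x$ with $G>0$ in which almost every type minimizes $c_\theta(\cdot)-\ip{p}{\cdot}$ over $X_\theta$, where $p$ is given by \eqref{eq.p}. Integrating over the types gives
\begin{equation}
\label{eq.NE}
C(x)+\ip{p}{Z}\le C(z)+\ip{p}{G}\quad\text{for all profiles }z.
\end{equation}
The following standard result is the counterpart for several slots of Theorems~1 and~2 of \cite{Loiseau14}.

\begin{proposition}
\label{prop.NE}
For any $R\ge0$ and any $r$, a Nash equilibrium exists, and its loads and social cost are unique. There is a profile $x^*$ of minimum social cost $S^*$, and its aggregate $G^*$ is unique. It is an equilibrium of the rebate with $R_t^*=\Phi_t(G_t^*)$, and of time-of-day pricing with $r_t^*=R_t^*/G_t^*$.
\end{proposition}

The two mechanisms are thus equally good when demand is known. Under the rebate, however, the last term of \eqref{eq.NE} equals $\sum_tw_t$ whatever the users do. Our upper bounds rest on this fact.

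\subsection{Tuning the fixed-budget rebate}

At the optimum, $A_t+R_t^*=A_t/(1-\rho_t^*)$. We start with no rebate and replace the left side by the geometric mean of the two sides:
\begin{equation}
\label{eq.rule}
R_t^0=0,\qquad A_t+R_t^{k+1}=\sqrt{(A_t+R_t^k)\,\frac{A_t}{1-\rho_t^k}}.
\end{equation}
The budgets remain nonnegative, and each slot uses only its own load. The next theorem is our main result.

\begin{theorem}
\label{thm.sqrt}
For any number of slots and any $\delta$-slack population, rule \eqref{eq.rule} satisfies
\begin{equation}
\label{eq.main}
S(x^k)\le\delta^{-1/2^k}\,S^*\qquad\text{for all }k\ge0.
\end{equation}
In particular, $S(x^k)\le(1+\epsilon)S^*$ in every round
\[
k\ge\log_2\frac{\ln(1/\delta)}{\ln(1+\epsilon)}.
\]
Moreover, $\sum_tR_t^k\le2\sum_tR_t^*+\As$ in every round.
\end{theorem}

Bound \eqref{eq.main} concerns the cost incurred in round $k$ itself, with no averaging over rounds. Tab.~\ref{tab.1} gives some values. For Example~\ref{ex.access}, eight revisions bring the cost within $1\%$ of the optimum. The same eight revisions suffice for a network of any size whose optimal loads are no higher.

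\begin{table}
\centering
\caption{The guarantee \eqref{eq.main}, rounded up. The first row corresponds to Example~\ref{ex.access}.}
\label{tab.1}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\delta$ & $k=0$ & $2$ & $4$ & $6$ & $8$ & $10$\\
\hline\hline
$565/7200$ & 12.8 & 1.89 & 1.18 & 1.05 & 1.01 & 1.003\\
$10^{-3}$ & $10^3$ & 5.63 & 1.54 & 1.12 & 1.03 & 1.007\\
$10^{-6}$ & $10^6$ & 31.7 & 2.38 & 1.25 & 1.06 & 1.014\\
\hline
\end{tabular}
\end{table}

The slots cannot be analyzed separately. Suppose that users can produce $G=(\frac{1+s}2,\frac{1-s}2,s)$ at no cost for any $s\in[0,1]$, and that $w_3$ is much smaller than $w_1$ and $w_2$. The equilibrium has $s\le w_3/w_1$ if $w_2=2w_1$, and $s\ge1/3$ if $w_1=2w_2$. So a change by a factor of two in other slots can multiply $G_3$ by an arbitrarily large factor.

The proof instead compares each round with a mixture of the earlier ones, in which the weight of a round is halved at every revision. The cost of shifting of this mixture, plus the current budgets, never exceeds $S^*$. At the same time, its spare capacity in every slot is at least $\delta^{1/2^k}$ times the level for which the current budget would be optimal. Users could return to their earlier choices, and \eqref{eq.NE} turns this option into a bound on the current delays.

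\subsection{Optimality of the number of revisions}

The dependence of Theorem~\ref{thm.sqrt} on both $\delta$ and $\epsilon$ is unavoidable, even if the provider combines the two mechanisms.

\begin{theorem}
\label{thm.optimal}
Let $m=1$, $A=D=1$, $\delta\in(0,1)$ and $K\ge1$. Consider any policy that announces both $R\ge0$ and $r\ge0$ in each round. There is a $\delta$-slack population of identical users for which, with probability at least $1/2$,
\[
S(x^k)\ge\cosh\left(\frac{\ln(1/\delta)}{2\cdot36^K}\right)S^*\qquad\text{for all }k<K.
\]
\end{theorem}

Intuitively, the optimal value of $\ln G$ lies in an interval of length $\ln(1/\delta)$, which one round can only shorten by a constant factor. Together, Theorems~\ref{thm.sqrt} and~\ref{thm.optimal} say that $m$ coupled rebates are no harder to tune than one, up to a constant factor.

\subsection{Comparison of the two incentive mechanisms}

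Time-of-day pricing is much slower, even for very simple populations.

\begin{theorem}
\label{thm.prices}
Let $A_t=D_t=1$ for all $t$, and consider any time-of-day pricing policy. In each of the following cases, there is a $\delta$-slack population of identical users, with linear costs and nonnegative reductions, for which the conclusion holds with probability at least $1/2$.
\begin{itemize}
\item[(i)] Let $\Lambda\ge1$, $m\ge40\Lambda$ and $\delta=1/(6\Lambda m)$. Then $S(x^k)\ge\Lambda S^*$ in each of the first $\lfloor m/(40\Lambda)\rfloor$ rounds.
\item[(ii)] Let $m=1$ and $\delta\le1/4$. Then $S(x^k)\ge\frac13\delta^{-1/4}S^*$ in each of the first $\lfloor\frac12\log_2\frac1\delta\rfloor-1$ rounds.
\end{itemize}
\end{theorem}

The intuition is the following. Delays also provide feedback, since users avoid crowded slots. But the delay that a user feels is at most $1/\delta$ in these populations, whereas the optimal unit reward is much larger. Unless the prices are almost exactly right, this feedback is too weak to spread the reductions over many slots.

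To summarize the comparison, say that a policy \emph{reaches ratio $1+\epsilon$ in $K$ rounds} if, for every $\delta$-slack population, with probability greater than $1/2$, one of its first $K$ rounds has social cost at most $(1+\epsilon)S^*$.

\begin{corollary}
\label{cor.gap}
Let $A_t=D_t=1$ for all $t$, $\delta\le6^{-4}$ and $\epsilon\le1/16$. The least number of rounds in which ratio $1+\epsilon$ can be reached is
\begin{align*}
&\Theta\left(\log\log\tfrac1\delta+\log\tfrac1\epsilon\right)&&\text{[fixed-budget rebate]},\\
&\Omega\left(\min\{m,\tfrac1\delta\}+\log\tfrac1\delta\right)&&\text{[time-of-day pricing]},
\end{align*}
with absolute constants.
\end{corollary}

\subsection{Robustness}

Theorem~\ref{thm.sqrt} does not require users to find an equilibrium. Suppose that a round is a billing period of finitely many days, on each of which users play some profile with $G>0$. The provider applies \eqref{eq.rule} with $1/(1-\rho_t^k)$ replaced by its average over the round. The \emph{regret} of a user is the amount per day by which his best fixed reduction would have outperformed his actual choices.

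\begin{proposition}
\label{prop.learning}
Let the population be $\delta$-slack, and let $e_k\ge0$ bound the integral of the users' regrets in round $k$. Then the average social cost in round $k$ is at most
\[
\delta^{-1/2^k}\Big(S^*+e_k+\sum_{j<k}2^{j-k}e_j\Big).
\]
\end{proposition}

Next, consider finitely many users, each of whom takes into account his own effect on $G$.

\begin{proposition}
\label{prop.finite}
Consider a finite $\delta$-slack population with nonnegative reductions, in which every allowance satisfies $d_i\le\sigma G^*$ for some $\sigma<1/4$. Under rule \eqref{eq.rule}, if each $x^k$ is a pure Nash equilibrium with $G^k>0$, then
\[
S(x^k)\le\delta^{-1/2^k}\Big(S^*+\frac{8\sigma}{1-4\sigma}(S^*+\As)\Big).
\]
\end{proposition}

Note that $\As\le S^*$ when the optimal loads are at least $1/2$.

The provider may also be wrong about the sensitivity to delay, and demand may change while the budgets are being tuned. Suppose that type $\theta$ suffers $A_{\theta t}/G_t$ per unit of traffic, and has cost of shifting $c_\theta^k$ in round $k$. Let $S_k$ be the true social cost function of round $k$.

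\begin{proposition}
\label{prop.drift}
Suppose that the sets $X_\theta\subset\R_+^m$ are fixed, that $A_t/\beta\le A_{\theta t}\le\beta A_t$, and that $c_\theta^k/\gamma\le c_\theta^{k+1}\le\gamma c_\theta^k$, where $\beta\ge1$ and $1\le\gamma<\sqrt2$. Under rule \eqref{eq.rule}, any sequence of equilibria satisfies
\[
S_k(x^k)+\As\le\frac{\beta^6\gamma^2}{2-\gamma^2}\,\delta^{-1/2^k}\big(S_k(y)+\As\big)
\]
for every $k$ and every profile $y$ with loads at most $1-\delta$.
\end{proposition}

Finally, we replace \eqref{eq.delay} by any nonnegative, convex, strictly decreasing and continuously differentiable function $L_t$ on $(0,D_t]$. Its externality is $\rso_t(g)=-(D_t-g)L_t'(g)$. We assume, for some $\kappa>1$:
\begin{trivlist}
\item[\bf (A3)] On $(0,D_t/2]$, the function $g\,\rso_t(g)$ is non-increasing and $g^\kappa\rso_t(g)$ is non-decreasing.
\end{trivlist}
For instance, if the disutility is a power $\alpha>0$ of the processor-sharing delay, then \textbf{(A3)} holds with $\kappa=\alpha+2$. Let $s_t$ equal $\rso_t$ on $(0,D_t/2]$, and extend it so that $g\,s_t(g)$ is constant on $[D_t/2,\infty)$. It is a decreasing bijection of $(0,\infty)$. We use the rule
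\begin{equation}
\label{eq.rule2}
R_t^0=\frac{D_t}2\,s_t\Big(\frac{D_t}2\Big),\qquad R_t^{k+1}=\frac{R_t^k}{G_t^k}\,s_t^{-1}\Big(\frac{R_t^k}{G_t^k}\Big).
\end{equation}

\begin{proposition}
\label{prop.general}
Assume \textbf{(A3)}, and let all the optimal loads lie in $[\frac12,1-\delta]$. Let $R_t^*=G_t^*\rso_t(G_t^*)$ and $\epsilon\in(0,1]$. Under rule \eqref{eq.rule2},
\[
S(x^k)\le S^*+\epsilon\sum_tR_t^*\qquad\text{for all }k\ge2\kappa\ln\frac{8\kappa}{\epsilon\delta}.
\]
\end{proposition}

For the power $\alpha$, we have $\sum_tR_t^*=\alpha\Phi(G^*)\le\alpha S^*$. The number of revisions is again independent of $m$, but our bound is now logarithmic in $1/\delta$.

\section{Concluding remarks}
\label{sec.conclusion}

Fixed-budget rebates and time-of-day prices support the same optimum, but they differ greatly in how long it takes to find it. With processor-sharing delays, a doubly logarithmic number of revisions of the budgets suffices in any network. Prices can need a number of revisions proportional to the number of slots. In particular, dividing the day or the network more finely does not weaken the guarantee for rebates, as long as the largest optimal load stays the same.

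Our results have three main limits. First, allowances must add up to capacity. If subscriptions are overbooked, reductions have to be measured from shares of the capacity, so that heavy users pay. We do not cover overbooked networks in which all rewards must be nonnegative. Second, the provider has to know the cost of delay, at least within a constant factor. Third, we prove the doubly logarithmic bound only for delays of the form \eqref{eq.delay}. Whether some policy achieves it for steeper delays and any number of slots remains open.

\appendices

\section{Proof of Proposition~\ref{prop.NE}}
\label{app.NE}

Let each $p_t(\cdot)$ be continuous and strictly decreasing on $(0,D_t]$, with $\int_0^{D_t}p_t=+\infty$. Define
\[
\Psi(x)=C(x)+\sum_t\int_{G_t}^{D_t}p_t(g)\,\ud g
\]
if $G>0$, and $\Psi(x)=\infty$ otherwise. By \textbf{(A1)}, the profiles form a closed, bounded and convex subset of $L^2(\mu;\R^m)$, which is therefore weakly compact. On this set, $\Psi$ is convex and lower semicontinuous, hence weakly lower semicontinuous. By \textbf{(A2)}, it has a finite minimum. The second term of $\Psi$ is strictly convex in $G$, so all minimizers have the same $G$, and then the same $C$.

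This second term is differentiable. Hence $x$ is a minimizer if and only if $G>0$ and \eqref{eq.NE} holds with $p_t=p_t(G_t)$. Under \textbf{(A1)}, a profile minimizes $\int_\Theta[c_\theta(z_\theta)-\ip{p}{z_\theta}]\,\ud\mu$ if and only if it minimizes the integrand for almost every $\theta$ \cite[Theorem~14.60]{RW98}. With $p_t(g)=w_t/g+r_t$, the minimizers of $\Psi$ are thus the Nash equilibria.

With $p_t(g)=-\Phi_t'(g)=A_tD_t/g^2$, we have $\Psi=S$. So $x^*$ exists, $G^*$ is unique, and $x^*$ satisfies \eqref{eq.NE} with
\[
p_t^*=\frac{A_tD_t}{(G_t^*)^2}=\frac{A_t+R_t^*}{G_t^*}=\frac{A_t}{G_t^*}+r_t^*.
\]
This proves the last claim.

\section{Proofs of Theorem~\ref{thm.sqrt} and Proposition~\ref{prop.learning}}
\label{app.sqrt}

Let $\E$ denote the average over the days of a round. An equilibrium is a round with one day. We set $p_t^k=w_t^k\,\E[1/G_t^k]$, so that rule \eqref{eq.rule} reads
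\begin{equation}
\label{eq.rulew}
w_t^0=A_t,\qquad w_t^{k+1}=\sqrt{A_tD_t\,p_t^k}.
\end{equation}
Let $W_k=\sum_tw_t^k$. On every day of round $k$, the inner product of the unit incentives with $G^k$ equals $W_k$. The bound on the regrets therefore gives
\begin{equation}
\label{eq.regret}
\E C(x^k)+\ip{p^k}{Z}\le C(z)+W_k+e_k
\end{equation}
for all profiles $z$. At an equilibrium, \eqref{eq.regret} holds with $e_k=0$. Let $\bar e_k=\sum_{j<k}2^{j-k}e_j$.

\begin{lemma}
\label{lem.main}
Suppose that \eqref{eq.rulew} and \eqref{eq.regret} hold in every round. Then, for any profile $y$ with $Y\ge\delta D$,
\[
\E C(x^k)+\delta^{1/2^k}\,\E\Phi(G^k)\le S(y)+e_k+\bar e_k.
\]
\end{lemma}

\begin{proof}
Let $\nu_k$ be the probability distribution on profiles that gives weight $2^{-k}$ to $y$ and, for each $j<k$, spreads weight $2^{j-k}$ evenly over the days of round $j$. Let $\bar C_k$ and $\bar Z^k$ be the means of $C(z)$ and $Z$ under $\nu_k$. Then $\bar C_0=C(y)$, $\bar Z^0=Y$, and
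\[
\bar C_{k+1}=\frac{\bar C_k+\E C(x^k)}2,\qquad\bar Z^{k+1}=\frac{\bar Z^k+\E G^k}2.
\]

\emph{Step 1: the cost of the mixture.} We show by induction that
\begin{equation}
\label{eq.step1}
\bar C_k+W_k\le S(y)+\As-2^{-k}\Phi(Y)+\bar e_k.
\end{equation}
For $k=0$, this is an equality. By \eqref{eq.rulew} and the inequality of arithmetic and geometric means,
\[
2w_t^{k+1}\le p_t^kY_t+\frac{A_tD_t}{Y_t}=p_t^kY_t+\Phi_t(Y_t)+A_t.
\]
Summing over $t$ and using \eqref{eq.regret} with $z=y$, we get
\begin{align*}
&2(\bar C_{k+1}+W_{k+1})\\
&\qquad\le\bar C_k+\E C(x^k)+\ip{p^k}{Y}+\Phi(Y)+\As\\
&\qquad\le\bar C_k+W_k+S(y)+\As+e_k.
\end{align*}
Since $2\bar e_{k+1}=\bar e_k+e_k$, this gives \eqref{eq.step1} for $k+1$.

\emph{Step 2: the spare capacity of the mixture.} Let
\[
h_t^k=\frac{w_t^k\bar Z_t^k}{A_tD_t},
\]
so that $h_t^0=Y_t/D_t$. We have $\bar Z_t^{k+1}\ge(\bar Z_t^k\,\E G_t^k)^{1/2}$. With \eqref{eq.rulew} and Jensen's inequality, this gives
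\[
h_t^{k+1}\ge\sqrt{h_t^k\;\E[1/G_t^k]\;\E G_t^k}\ge\sqrt{h_t^k}.
\]
Now fix $k$ and let $\eta_t=(Y_t/D_t)^{1/2^k}$. Then $h_t^k\ge\eta_t$, and therefore
\begin{equation}
\label{eq.step2}
p_t^k\bar Z_t^k\ge\eta_tA_tD_t\,\E[1/G_t^k]=\eta_t\big(\E\Phi_t(G_t^k)+A_t\big).
\end{equation}

\emph{Step 3: comparison with the mixture.} Averaging \eqref{eq.regret} over $z\sim\nu_k$ gives
\[
\E C(x^k)+\ip{p^k}{\bar Z^k}\le\bar C_k+W_k+e_k.
\]
By \eqref{eq.step1} and \eqref{eq.step2}, it follows that
\begin{align*}
\E C(x^k)&+\sum_t\eta_t\,\E\Phi_t(G_t^k)\le S(y)+e_k+\bar e_k\\
&+\sum_t\left[A_t(1-\eta_t)-2^{-k}\Phi_t(Y_t)\right].
\end{align*}
Each bracket is nonpositive, because
\[
1-\eta_t\le2^{-k}\ln\frac{D_t}{Y_t}\le2^{-k}\Big(\frac{D_t}{Y_t}-1\Big).
\]
Since $\eta_t\ge\delta^{1/2^k}$, the lemma follows.
\end{proof}

Taking $y=x^*$ and using $C\ge0$ gives \eqref{eq.main} and Proposition~\ref{prop.learning}.

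It remains to bound the budgets in Theorem~\ref{thm.sqrt}. By \eqref{eq.step1} with $\bar e_k=0$, we have $\sum_tR_t^k\le C(x^*)-\bar C_k+\sum_tR_t^*$. By \eqref{eq.NE} at $x^*$, averaged over $\nu_k$,
\[
C(x^*)-\bar C_k\le\ip{p^*}{G^*}=\sum_tR_t^*+\As.
\]
Combining the two inequalities concludes the proof.

\section{Proof of Theorem~\ref{thm.optimal}}
\label{app.optimal}

We use nested intervals, as in the classical lower bounds for convex minimization \cite{NY83}. There is a unit mass of users with allowance $1$, $X=[0,1]$ and
\[
c(x)=\int_0^xe^{f(\ln g)}\,\ud g,
\]
where $f$ is continuous and non-decreasing on $(-\infty,0]$. We draw $f$ at random. By averaging, it is enough to prove that the conclusion has probability at least $1/2$ for each deterministic policy.

\emph{The population.} To an interval $J=[v_-,v_+]$ we attach the box $B(J)=J\times[-2v_+,-2v_-]$. If $J$ has center $v_0$ and length $\ell$, its two \emph{children} are the intervals of length $\ell/6$ with centers $v_0\pm\ell/3$. They lie in the interior of $J$.

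Let $J_0=[\ln\delta,0]$ and $N=2K$. For $j<N$, let $J_{j+1}$ be a uniformly random child of $J_j$. We set $f=0$ to the left of $J_0$. On $J_0$, the graph of $f$ is the polygonal line through the lower left corners of $B(J_0),\dots,B(J_N)$, followed by the upper right corners of $B(J_N),\dots,B(J_0)$. This line is increasing. Over $J_j$ it stays in $B(J_j)$, and outside the interior of $J_j$ it is determined by $J_0,\dots,J_j$.

The center $v^*$ of $J_N$ satisfies $f(v^*)=-2v^*$. So $G^*=e^{v^*}$ satisfies $c'(G^*)=(G^*)^{-2}$ and is the social optimum. As $G^*\ge\delta$, the population is $\delta$-slack. By convexity, $S^*\le G^*c'(G^*)+1/G^*=2/G^*$. Also by convexity, any profile with $G=e^v$ has
\[
S-S^*\ge\frac{G-G^*}{(G^*)^2}+\frac1G-\frac1{G^*}=\frac2{G^*}\big(\cosh(v-v^*)-1\big).
\]
Hence
\begin{equation}
\label{eq.cosh}
S\ge\cosh(v-v^*)\,S^*.
\end{equation}

\emph{One announcement.} The pair $(R,r)$ defines the curve $\pi(v)=\ln(r+(1+R)e^{-v})$, whose slope is in $[-1,0)$. The equilibrium value of $\ln G$ is the unique solution of $f(v)=\pi(v)$, or is $0$ if there is no solution. If the curve misses $B(J_j)$, this value lies outside the interior of $J_j$ and is determined by $J_0,\dots,J_j$.

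The curve cannot meet the boxes of both children of an interval of length $\ell$. Indeed, a point of one box and a point of the other differ by at most $5\ell/6$ horizontally and by at least $\ell$ vertically.

\emph{The first $K$ announcements.} We treat them in order and draw the intervals only when needed. As long as the current curve meets the last box drawn, we draw the next interval. Once it misses that box, its equilibrium is determined and we pass to the next announcement. The procedure fails if one of the $K$ curves meets $B(J_N)$.

Given the past, each draw disposes of the current announcement with probability at least $1/2$. Failure requires that at most $K-1$ of the $2K$ draws do so, which has probability less than $1/2$. Otherwise, all $K$ equilibria lie outside the interior of $J_N$. They then satisfy $|v-v^*|\ge\frac12\,36^{-K}\ln(1/\delta)$, and \eqref{eq.cosh} gives the result.

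\section{Proofs of Theorem~\ref{thm.prices} and Corollary~\ref{cor.gap}}
\label{app.prices}

There is again a unit mass of users, with allowance $1$ in each slot. We draw their cost at random and fix a deterministic policy. Let $F=S+m=C+\sum_t1/G_t$ and $F^*=S^*+m$. For $\Lambda\ge1$, the inequality $F\ge\Lambda F^*$ implies $S\ge\Lambda S^*$. For $\Lambda<1$, the latter inequality is trivial.

\subsection{Proof of part (i)}

Let
\[
X=\Big\{x:\ x_t\ge\delta\text{ for all }t,\ \ \sum_t(x_t-\delta)\le\tfrac12\Big\}
\]
and $c(x)=\sum_tq_t(x_t-\delta)$, where the $q_t$ are independent exponential variables of mean $m^2$. Every such population is $\delta$-slack.

By Chebyshev's inequality, $\sum_tq_t\le2m^3$ with probability at least $1-1/m$. In that case, the choice $x_t=\delta+1/(2m)$ shows that $F^*\le3m^2$. Call slot $t$ \emph{active} in a round if $G_t>\delta$. If at most $m/2$ slots are active, then $F\ge m/(2\delta)=3\Lambda m^2$. It therefore suffices to bound the number of slots that are ever active.

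\emph{What a round reveals.} The equilibrium aggregate is the minimizer over $X$ of the strictly convex function $\sum_t[(q_t-r_t)G_t-\ln G_t]$. It is characterized by a multiplier $\lambda\ge0$, which is zero if the sum constraint is slack, such that
\begin{equation}
\label{eq.KKT}
r_t-q_t+1/G_t\le\lambda,\quad\text{with equality if $t$ is active.}
\end{equation}
For a set $T$ of slots, solve the same problem with $G_s=\delta$ imposed for $s\notin T$. The solution $G^T$ depends only on $r$ and $(q_t)_{t\in T}$. If $G_t^T>\delta$ for all $t\in T$, the same is true of its multiplier $\lambda^T$, with $\lambda^\emptyset=0$. By \eqref{eq.KKT}, the active set is $T$ if and only if $G_t^T>\delta$ for all $t\in T$ and
\[
q_s\ge r_s+1/\delta-\lambda^T\quad\text{for all }s\notin T.
\]
In that case, $G=G^T$.

Before a round, let $U$ be the set of slots that have already been active. We condition on all past active sets and on $(q_t)_{t\in U}$. These data determine the past observations, and thus the next announcement $r$. By the previous paragraph, they constrain each $q_s$ with $s\notin U$ only by a lower bound, which they determine. These variables are therefore conditionally independent shifted exponentials, with densities at most $1/m^2$.

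\emph{Newly active slots.} For $t\notin U$, let $\xi_t=q_t-r_t$, and let $M_t$ be the minimum of $\xi_s$ over $s\notin U\cup\{t\}$. If $t$ is active, \eqref{eq.KKT} gives $-\xi_t+1/\delta>\lambda>-\xi_s$ for all such $s$, so $\xi_t<M_t+1/\delta$. At most one slot has $\xi_t<M_t$. Since $M_t$ is conditionally independent of $\xi_t$, the event $M_t\le\xi_t<M_t+1/\delta$ has conditional probability at most $1/(\delta m^2)$. The expected number of newly active slots is thus at most
\[
1+\frac1{\delta m}=1+6\Lambda\le7\Lambda.
\]
Over $\lfloor m/(40\Lambda)\rfloor$ rounds, at most $7m/40$ slots become active in expectation. By Markov's inequality, more than $m/2$ do so with probability at most $7/20$. Since $7/20+1/m<1/2$, part (i) follows.

\subsection{Proof of part (ii)}

Let $X=[\delta,1]$ and $c(x)=q(x-\delta)$, with $q$ uniform on $[\delta^{-3/2},2\delta^{-3/2}]$. Since $\delta\le1/4$, the point $q^{-1/2}$ lies in $X$, so $F^*\le2\sqrt q\le3\delta^{-3/4}$. At both endpoints of $X$, we have $F\ge1/\delta\ge\frac13\delta^{-1/4}F^*$.

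The equilibrium is an endpoint unless $r+1<q<r+1/\delta$. On histories that consist only of endpoints, the policy can announce at most $2^K-1$ different prices in $K$ rounds. So the probability that one of the first $K$ equilibria is not an endpoint is at most
\[
2^K\,\frac{\delta^{-1}}{\delta^{-3/2}}=2^K\sqrt\delta.
\]
This is at most $1/2$ for $K\le\frac12\log_2\frac1\delta-1$.

\subsection{Proof of the Corollary}

An instance with fewer than $m$ slots can be completed by slots that nobody can use, without changing $S$.

For the rebate, the upper bound is Theorem~\ref{thm.sqrt}. By Theorem~\ref{thm.optimal} and $\cosh u\ge1+u^2/2$, reaching ratio $1+\epsilon$ in $K$ rounds requires
\[
36^K\ge\frac{\ln(1/\delta)}{\sqrt{8\epsilon}}\ge\epsilon^{-1/8}\ln\frac1\delta,
\]
where we used $\epsilon\le1/16$.

For time-of-day pricing, Theorem~\ref{thm.prices}(ii) gives the term $\log\frac1\delta$, because $\frac13\delta^{-1/4}\ge2$. Let $m'=\min\{m,\lfloor1/(12\delta)\rfloor\}$. If $m'\ge80$, Theorem~\ref{thm.prices}(i) with $m'$ slots and $\Lambda=2$ gives a $\delta$-slack population that requires more than $\lfloor m'/80\rfloor$ rounds. If $m'<80$, the term $\min\{m,1/\delta\}$ is bounded by a constant.

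\section{Proof of Proposition~\ref{prop.finite}}
\label{app.finite}

User $i$ minimizes $c_i(x_i)+\sum_t(A_td_{it}-w_tx_{it})/G_t$. By his first-order condition and the convexity of $c_i$, every $z_i\in X_i$ satisfies $c_i(x_i)-c_i(z_i)\le\sum_tp_{it}(x_{it}-z_{it})$, where
\[
p_{it}=p_t\Big(1-\frac{x_{it}}{G_t}\Big)+\frac{A_td_{it}}{G_t^2},\qquad p_t=\frac{w_t}{G_t}.
\]
The shares $x_{it}/G_t$ are nonnegative and add up to one. Moreover, $0\le z_{it}\le d_{it}\le\sigma G_t^*$ and $A_t\le w_t$. Hence
\begin{align*}
\sum_ip_{it}z_{it}&\ge p_tZ_t-\sigma p_tG_t^*,\\
\sum_ip_{it}x_{it}&\le w_t+\sigma p_tG_t^*.
\end{align*}
So \eqref{eq.regret} holds with $e_k=2\sigma\ip{p^k}{G^*}$.

Let $F^*=S^*+\As$ and $\hat e=4\sigma F^*/(1-4\sigma)$. We show by induction that $e_k\le\hat e$. If this holds before round $k$, then $\bar e_k\le\hat e$, and \eqref{eq.step1} with $y=x^*$ gives $W_k\le F^*+\hat e$. By \eqref{eq.regret} with $z=x^*$,
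\[
(1-2\sigma)\ip{p^k}{G^*}\le C(x^*)+W_k\le2F^*+\hat e.
\]
Thus $e_k\le2\sigma(2F^*+\hat e)/(1-2\sigma)=\hat e$. Lemma~\ref{lem.main} with $e_k+\bar e_k\le2\hat e$ gives the result.

\section{Proof of Proposition~\ref{prop.drift}}
\label{app.drift}

We keep the notation of Appendix~\ref{app.sqrt}, with $p^k$ and $\Phi$ defined from the nominal constants $A_t$. The true delay cost of any profile is within a factor $\beta$ of $\Phi$. The unit incentive of type $\theta$ is $(A_{\theta t}+R_t^k)/G_t^k$, which is within a factor $\beta$ of $p_t^k$. Since reductions are nonnegative, the equilibrium condition gives
\begin{equation}
\label{eq.beta}
C_k(x^k)+\beta^{-1}\ip{p^k}{Z}\le C_k(z)+\beta W_k
\end{equation}
for all profiles $z$, where $C_k$ is the aggregate cost of shifting in round $k$.

Fix a round $K$ and let
\[
Q=C_K(y)+\beta^3\big(\Phi(Y)+\As\big)\le\beta^4\big(S_K(y)+\As\big).
\]
Let $\bar C_k$ be the mean of $C_k$ under $\nu_k$, and let $P_k=\bar C_k+\beta W_k$. Then $P_0\le\gamma^KQ$ and $2\bar C_{k+1}\le\gamma(\bar C_k+C_k(x^k))$. By \eqref{eq.rulew},
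\[
2\beta w_t^{k+1}\le\beta^{-1}p_t^kY_t+\beta^3A_tD_t/Y_t.
\]
Using \eqref{eq.beta} with $z=y$, and $C_k(y)\le\gamma^{K-k}C_K(y)$, we obtain
\[
P_{k+1}\le\frac\gamma2\left(P_k+\gamma^{K-k}Q\right),\qquad k<K.
\]
Let $\omega=\gamma^2/2$. Since $\omega\in[\frac12,1)$, we have $\omega^K\le\sum_{j>K}\omega^j$, and therefore
\[
P_K\le Q\Big(\omega^K+\sum_{j=1}^K\omega^j\Big)\le\frac{\omega\,Q}{1-\omega}=\frac{\gamma^2\,Q}{2-\gamma^2}.
\]
Inequality \eqref{eq.step2} uses only the rule, so it still holds. Averaging \eqref{eq.beta} over $\nu_K$ then gives
\[
C_K(x^K)+\beta^{-1}\delta^{1/2^K}\big(\Phi(G^K)+\As\big)\le P_K.
\]
Hence $S_K(x^K)+\As\le\beta^2\delta^{-1/2^K}P_K$, which is the desired bound.

\section{Proof of Proposition~\ref{prop.general}}
\label{app.general}

By \textbf{(A3)}, $\rso_t$ is not integrable at $0$. The argument of Appendix~\ref{app.NE} thus applies both to $p_t(g)=L_t(g)+R_t/g$ and to $p_t(g)=-\Phi_t'(g)=L_t(g)+\rso_t(g)$. So the equilibria and the optimum exist, and they satisfy \eqref{eq.NE}.

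Fix a round and drop its index. Let $r_t=R_t/G_t$ and $r_t^*=R_t^*/G_t^*$, so that $p_t=L_t(G_t)+r_t$ and $p_t^*=L_t(G_t^*)+r_t^*$. Set $a_t=r_t/r_t^*$ and $b_t=G_t/G_t^*$. With $\psi(u)=u-1-\ln u\ge0$, define
\[
V=\sum_tR_t^*\,\psi(R_t/R_t^*).
\]
The identity $\psi(ab)=\psi(a)+\psi(b)+(a-1)(b-1)$ gives
\[
V=\sum_tR_t^*\big(\psi(a_t)+\psi(b_t)\big)+\ip{r-r^*}{G-G^*}.
\]
Let $\Delta=C(x)-C(x^*)-\ip{p^*}{G-G^*}$. By \eqref{eq.NE} at $x^*$ and at $x$, we have $0\le\Delta\le\ip{p-p^*}{G-G^*}$. Let
\[
N_t=\big(L_t(G_t)-L_t(G_t^*)\big)(G_t^*-G_t)\ge0.
\]
We obtain
\begin{equation}
\label{eq.V}
V\ge\Delta+\sum_t\big[N_t+R_t^*\psi(a_t)+R_t^*\psi(b_t)\big].
\end{equation}

\emph{Decrease of $V$.} By \textbf{(A3)}, the chords of $s_t$ in logarithmic coordinates have slopes in $[-\kappa,-1]$. Since $s_t(G_t^*)=r_t^*$, the next budget is $R_t^*a_t^{\chi_t}$ for some $\chi_t\in[0,1-1/\kappa]$. The function $\chi\mapsto\psi(a^\chi)$ is convex and vanishes at $0$, so $\psi(a_t^{\chi_t})\le(1-1/\kappa)\psi(a_t)$. By \eqref{eq.V}, $V_{k+1}\le(1-1/\kappa)V_k$. Assumption \textbf{(A3)} also gives $\delta^\kappa\le R_t^0/R_t^*\le1$. Therefore
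\begin{equation}
\label{eq.Vk}
V_k\le e^{-k/\kappa}\,\kappa\ln(1/\delta)\sum_tR_t^*.
\end{equation}

\emph{From $V$ to the social cost.} We have $S(x)-S^*=\Delta+\sum_tB_t$, where
\[
B_t=(D_t-G_t)\big(L_t(G_t)-L_t(G_t^*)\big)+R_t^*(b_t-1).
\]
Let $\tau=\epsilon/(8\kappa)$. We distinguish three cases.

\emph{Case 1:} $b_t\le1-\tau$. Then $G_t^*-G_t\ge\tau\delta D_t$, so $B_t\le N_t/(\tau\delta)$.

\emph{Case 2:} $1-\tau<b_t\le1$. On $[G_t,G_t^*]$, we have $D_t\le2(D_t-g)$ and $\rso_t(g)\le(1-\tau)^{-\kappa}r_t^*\le2r_t^*$. Hence
\[
B_t\le2\int_{G_t}^{G_t^*}\rso_t(g)\,\ud g\le4\tau R_t^*.
\]

\emph{Case 3:} $b_t>1$. Then $B_t\le R_t^*(b_t-1)$. Since $\psi(b)\ge(b-1)^2/(2b)$ for $b\ge1$, either $b_t-1\le\tau$ or $b_t-1\le4\psi(b_t)/\tau$.

Summing over $t$ and using \eqref{eq.V} and \eqref{eq.Vk}, we get
\begin{align*}
S(x^k)-S^*&\le4\tau\sum_tR_t^*+\frac{4V_k}{\tau\delta}\\
&\le\Big(\frac\epsilon2+\frac{32\kappa^2}{\epsilon\delta^2}\,e^{-k/\kappa}\Big)\sum_tR_t^*.
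\end{align*}
The factor in parentheses is at most $\epsilon$ when $k\ge2\kappa\ln\frac{8\kappa}{\epsilon\delta}$.

\end{document}
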